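# Prediction on a Graph with Nearest Neighbors: A Kraft Inequality for Order-Independent Local Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of a binary labeling of a finite set by local averaging. The learner copies the label of a random earlier point, with probabilities that may depend on the query and on the set of earlier points, but not on their labels or their order. This covers the nearest neighbor rule in any metric, with fixed or uniformly random tie-breaking, and the randomized forms of $k$-nearest neighbors, kernel smoothing and label propagation. Let $L(\mathbf u)$ be the expected number of mistakes after the first trial when the labeling $\mathbf u$ is presented in its worst order. We prove that every such rule satisfies $\sum_{\mathbf u}\lambda^{-L(\mathbf u)}\le 2+\sqrt2$. Here $\lambda=4+2\sqrt2$ for deterministic rules, where both constants are optimal, and $\lambda=e^{3+2\sqrt2}$ in general. Hence the halving algorithm with a suitable prior matches the rule, up to constants, on all labelings at once. For every connected weighted graph we then determine, up to constants, the best guarantee such a rule can have on the labelings of cut size at most $\phi$: it is the logarithm of their number. We also show that no metric with fixed tie-breaking gives majority-vote $k$-nearest neighbors a bound in terms of cut size and diameter alone, and we answer a question of Ágoston et al. on ordered nearest neighbor graphs.

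## 1 Introduction

We ask how well nearest neighbor methods can predict the labeling of a graph when the notion of "near" is chosen as favorably as possible. The setting is a game. *Nature* fixes a label in $\{-1,1\}$ for each vertex and reveals the vertices one at a time. The *learner* guesses each label before seeing it and is charged for each wrong guess.

Herbster and Pontil [1] compared three learners for this game. Their perceptron has a mistake bound that involves only the cut size of the labeling and the diameter of the graph. The halving algorithm pays the logarithm of the number of candidate labelings, which typically grows with the graph. Nearest neighbors, with the geodesic or the resistance distance, makes a linear number of mistakes on an "octopus" graph of cut size one and constant diameter.

The last result leaves open whether the method or the distance is at fault. The learner knows the graph, so it could design a better metric, spread its weight over several neighbors, or adapt the weights to the vertices seen so far. We show that all these options are subject to one counting law, provided that the weights ignore the labels and the order of the past vertices and the prediction is drawn from the weights. Whatever the size of the domain, such a rule learns only $2^{O(m+1)}$ labelings with at most $m$ expected mistakes in every order.

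Thus the logarithm of the size of a concept class, which is an *upper* bound for halving, is up to constants a *lower* bound for local averaging. General learners face no such limit. For example, one mistake suffices for the $n$ labelings with a single positive vertex.

### 1.1 Related work

The nearest neighbor rule [2] and Stone's local averaging estimators [3] have mostly been studied on random samples. Dasgupta and So [4] study the online consistency of nearest neighbors. On graphs, Herbster, Lever and Pontil [5] embed the vertices in a path and obtain $O(\phi\log(en/\phi))$ mistakes with nearest neighbors, for $n$ vertices and unweighted cut size $1\le\phi<n$. They identify nearest neighbors on a path with halving under a prior. Our Corollary 3.1 shows that an inequality between the two algorithms survives in every metric. Cesa-Bianchi et al. [6] apply nearest neighbors to a linearized random spanning tree, and optimal unrestricted learners for trees are given in [7].

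The lower bound in [1] concerns two particular distances. The only earlier bound we know that holds in every metric is due to Ágoston, Dumitrescu, Sagdeev, Singh and Zeng [8]. They show that $n$ points in general position can be ordered so that one point is the nearest predecessor of $\Omega(\sqrt{\log n/\log\log n})$ others. This is a mistake lower bound for labelings with one positive vertex. They ask whether a Kraft inequality holds for these indegrees [8, Problem 1], which would give the optimal value $\lceil\log_2 n\rceil$. We prove that inequality on the way to our result for arbitrary labelings.

### 1.2 Overview

Section 2 defines the rules we study. In section 3 we prove the Kraft inequality (Theorem 3.2) and show that it is sharp for deterministic rules. In section 4 we match the resulting lower bound on every connected weighted graph and for every cut size (Theorem 4.1). Section 5 discusses the hypotheses, treats $k$-nearest neighbors with a majority vote, and shows that a graph perceptron can simulate any of our rules at polynomial cost in mistakes.

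## 2 Preliminaries

This section introduces local averaging and recalls the two bounds with which we compare it. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and we fix

$$z:=\sqrt2,\qquad \Lambda:=4+2\sqrt2,\qquad\text{so that}\qquad z\Lambda=2(1+2z)+z^2. \tag{1}$$

### 2.1 Local averaging on a finite set

Let $V$ be a set of $n$ vertices and let $\mathbf u\in\{-1,1\}^V$ be a labeling. The label of a repeated vertex is already known, so we assume that each vertex is presented once.

An *averaging rule* assigns a probability vector $(W_b(c,S))_{b\in S}$ to each nonempty $S\subset V$ and each $c\in V\setminus S$. When $S$ is the set of vertices seen so far and $c$ is presented, the rule predicts $u_b$ with probability $W_b(c,S)$. Its probability of a mistake is

$$\ell(c,S;\mathbf u):=\sum_{b\in S:\,u_b\ne u_c}W_b(c,S)=\frac12\Big|u_c-\sum_{b\in S}W_b(c,S)u_b\Big|,$$

which is also the normalized absolute loss of the weighted average. The rule is *deterministic* if each of its probability vectors is a point mass. We require no relation between the weights for different pairs $(c,S)$.

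The nearest neighbor rule for any dissimilarity, symmetric or not, is a deterministic rule when ties are broken by a fixed order on $V$. Other averaging rules include uniform weights on tied nearest neighbors, uniform weights on the $k$ nearest neighbors, and normalized positive kernel weights. Harmonic label propagation [9] is the rule in which $W_b(c,S)$ is the probability that a random walk from $c$ first meets $S$ at $b$. A mixture of averaging rules is again an averaging rule, and its loss in any fixed order is the mean of their losses.

For nonempty $S\subseteq V$, define

$$L_S(\mathbf u):=\max\sum_{t=2}^{|S|}\ell\big(i_t,\{i_1,\dots,i_{t-1}\};\mathbf u\big),$$

where the maximum is over all orderings $(i_1,\dots,i_{|S|})$ of $S$. We set $L:=L_V$. The first trial is not counted, and $L_S(\mathbf u)$ depends only on the labels in $S$. Presenting $c$ last shows that, for $|S|\ge2$ and $c\in S$,

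$$L_S(\mathbf u)\ge L_{S\setminus c}(\mathbf u)+\ell(c,S\setminus c;\mathbf u). \tag{2}$$

### 2.2 Halving and the perceptron

Given a prior $\pi$ on labelings, the halving algorithm [10, 11] predicts the label that has more mass among the labelings consistent with the past. Each mistake removes at least half of that mass, so it makes at most $\log_2(1/\pi(\mathbf u))$ mistakes on $\mathbf u$.

For a graph $\mathbf G$ with positive edge weights $A_e$, the cut size $\Phi_{\mathbf G}(\mathbf u)$ is the total weight of the edges whose ends have different labels. On a connected unweighted graph of diameter $D_{\mathbf G}$, the perceptron of [1, Theorem 4.2] makes at most

$$(4\Phi_{\mathbf G}(\mathbf u)+1)(D_{\mathbf G}+1) \tag{3}$$

mistakes on any sequence labeled by $\mathbf u$.

## 3 Counting the labelings that a rule can learn

Our proofs work backwards, by choosing the vertex to be presented last. We first illustrate this on the problem from [8].

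**Theorem 3.1.** *For a deterministic rule, let $d(p)$ be the largest number of trials, over all orders, in which the rule copies the label of $p$. Then $\sum_{p\in V}2^{-d(p)}\le1$. In particular, some $p$ has $d(p)\ge\lceil\log_2n\rceil$.*

*Proof.* Define $d_S$ in the same way for orderings of $S$, and use induction on $|S|$. The case $|S|=1$ is clear. Otherwise, draw an arrow from each $c\in S$ to the vertex it copies when presented last. The arrows contain a directed cycle $C$.

For $c\ne p$ we have $d_{S\setminus c}(p)\le d_S(p)$, and $d_{S\setminus c}(p)\le d_S(p)-1$ if $c$ points to $p$. Hence

$$|C|\,2^{-d_S(p)}\le\sum_{c\in C\setminus p}2^{-d_{S\setminus c}(p)},$$

because for $p\in C$ the missing term is supplied by the predecessor of $p$ on $C$. Summed over $p\in S$, the right side is at most $|C|$ by induction. $\square$

For arbitrary labelings, deleting a vertex merges pairs of labelings, and the corresponding sum need not be monotone. We therefore count subcubes as well as labelings.

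Extend any $f:\{-1,1\}^S\to[0,\infty)$ to patterns $\sigma\in\{-1,1,*\}^S$ by letting $f(\sigma)$ be the minimum of $f$ over all ways of replacing the stars by labels. With $|\sigma|$ denoting the number of stars, put

$$Z(f):=\sum_{\sigma\in\{-1,1,*\}^S}z^{|\sigma|}f(\sigma).$$

The functional $Z$ is nondecreasing and concave, and $Z(f)\ge\sum_{\mathbf u}f(\mathbf u)$. For an indicator function it is the cube polynomial [12] of the support, evaluated at $z$.

We also need a score that tells us which vertex to delete. Let

$$Q(x,y):=x\vee y\vee\Lambda(x\wedge y),\qquad \psi(x,y):=Q(x,y)-z(x\wedge y).$$

For $x,y\ge0$ we have

$$Q(x,y)\le (x\vee y)+(\Lambda-1)(x\wedge y). \tag{4}$$

For $c\in S$, write the label of $c$ as the last argument of $f$ and define

$$\Psi_c(f):=\sum_{\sigma\in\{-1,1,*\}^{S\setminus c}}z^{|\sigma|}\,\psi\big(f(\sigma,1),f(\sigma,-1)\big).$$

Finally, for $b\in S\setminus c$, define a function on $\{-1,1\}^{S\setminus c}$ by

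$$f^{c\to b}(\mathbf u):=f(\mathbf u,u_b)\vee\Lambda f(\mathbf u,-u_b).$$

This operation deletes $c$ and rewards a disagreement between $c$ and $b$ by a factor $\Lambda$. The next lemma is the main step.

**Lemma 3.1.** *For every $f:\{-1,1\}^S\to[0,\infty)$ and all distinct $b,c\in S$,*

$$Z(f)+\Psi_c(f)-\Psi_b(f)\le Z(f^{c\to b}). \tag{5}$$

*Proof.* Fix a pattern $\tau$ on $S\setminus\{b,c\}$. We compare the terms on the two sides that extend $\tau$, omitting the common factor $z^{|\tau|}$.

Let $p,q,r,s$ be the values of $f$ at $\tau$ with $(u_c,u_b)$ equal to $(1,1)$, $(-1,-1)$, $(-1,1)$, $(1,-1)$, respectively. Put

$$\alpha=p\wedge s,\quad\beta=q\wedge r,\quad\gamma=p\wedge r,\quad\delta=q\wedge s,\quad\mu=\alpha\wedge\beta=\gamma\wedge\delta.$$

The contributions to the left side of (5) are

$$\begin{aligned}
Z(f):&\quad p+q+r+s+z(\alpha+\beta+\gamma+\delta)+z^2\mu,\\
\Psi_c(f):&\quad Q(p,r)+Q(q,s)+zQ(\alpha,\beta)-z(\gamma+\delta)-z^2\mu,\\
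\Psi_b(f):&\quad Q(p,s)+Q(q,r)+zQ(\gamma,\delta)-z(\alpha+\beta)-z^2\mu.
\end{aligned}$$

Together they give

$$\begin{aligned}
T:={}&Q(p,r)+Q(q,s)+zQ(\alpha,\beta)+z^2\mu-zQ(\gamma,\delta)\\
&+\big[p+s+2z\alpha-Q(p,s)\big]+\big[q+r+2z\beta-Q(q,r)\big].
\end{aligned}$$

Let $a_+=p\vee\Lambda r$ and $a_-=q\vee\Lambda s$. At every completion of $\tau$ with $u_b=\pm1$, the value of $f^{c\to b}$ is at least $a_\pm$. So the contribution to the right side of (5) is at least

$$R:=a_++a_-+z(a_+\wedge a_-).$$

It remains to prove $T\le R$. Both quantities are unchanged when $(p,r)$ and $(q,s)$ are exchanged, so we may assume $\mu=\beta\le\alpha$.

From the definitions, $Q(p,r)\le a_+$, and the following four numbers are nonnegative:

$$\begin{aligned}
D_1&=a_--Q(q,s),& D_2&=(a_+\wedge a_-)-Q(\alpha,\beta),\\
D_3&=Q(\gamma,\delta)-\Lambda\mu,& D_4&=Q(p,s)-(p\vee s).
\end{aligned}$$

The first bracket in $T$ equals $(1+2z)\alpha-D_4$. The second is at most $(1+2z)\mu$. Using (1), we obtain

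$$R-T\ge D_1+zD_2+zD_3+D_4-(1+2z)(\alpha-\mu).$$

Since $z\ge1$ and $\Lambda-1\ge1+2z$, it suffices to show that $D_1+D_2+D_3+D_4\ge(\Lambda-1)(\alpha-\mu)$.

Suppose first that $s\le p$, so that $\alpha=s$. Then $D_4=\Lambda s-(p\wedge\Lambda s)$ and $a_+\wedge a_-\ge p\wedge\Lambda s$. By (4),

$$D_2+D_4\ge\Lambda\alpha-Q(\alpha,\mu)\ge(\Lambda-1)(\alpha-\mu).$$

Suppose next that $p<s$, so that $\alpha=p$. Then $D_4\ge\Lambda\alpha-s$ and $D_3\ge\delta-\Lambda\mu$. Moreover $D_1\ge s-\delta$. This is immediate if $q\ge s$, and otherwise (4) gives $D_1\ge(\Lambda-1)(s-q)$. Adding the three inequalities yields $D_1+D_3+D_4\ge\Lambda(\alpha-\mu)$. $\square$

The second lemma connects this operation with the loss of a rule.

**Lemma 3.2.** *Fix an averaging rule. Let $\lambda=e^{\Lambda-1}$, or let $\lambda=\Lambda$ if the rule is deterministic. Put $f_S:=\lambda^{-L_S}$. If $|S|\ge2$ and $c\in S$, then on $\{-1,1\}^{S\setminus c}$*

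$$\sum_{b\in S\setminus c}W_b(c,S\setminus c)\,f_S^{c\to b}\le f_{S\setminus c}.$$

*Proof.* Fix a labeling $\mathbf u$ of $S\setminus c$, and let $\theta$ be the total weight $W_b(c,S\setminus c)$ of its negative vertices. By (2),

$$f_S(\mathbf u,1)\le\lambda^{-\theta}f_{S\setminus c}(\mathbf u),\qquad f_S(\mathbf u,-1)\le\lambda^{\theta-1}f_{S\setminus c}(\mathbf u).$$

It is therefore enough to check that

$$(1-\theta)\big(\lambda^{-\theta}\vee\Lambda\lambda^{\theta-1}\big)+\theta\big(\lambda^{\theta-1}\vee\Lambda\lambda^{-\theta}\big)\le1.$$

For a deterministic rule $\theta\in\{0,1\}$, and $\lambda=\Lambda$ gives equality. For $\lambda=e^{\Lambda-1}$, the four ways of resolving the maxima give

$$\big(1+(\Lambda-1)\theta\big)\lambda^{-\theta},\qquad \big(1+(\Lambda-1)(1-\theta)\big)\lambda^{\theta-1},$$

$$(1-\theta)\lambda^{-\theta}+\theta\lambda^{\theta-1},\qquad \Lambda\big(\theta\lambda^{-\theta}+(1-\theta)\lambda^{\theta-1}\big).$$

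The first two are at most $1$ because $1+x\le e^x$. The third is an average of numbers that are at most $1$. Since $x\lambda^{-x}\le1/(e\ln\lambda)$, the fourth is at most $2\Lambda/(e(\Lambda-1))<0.87$. $\square$

These lemmas give our main result.

**Theorem 3.2.** *Every averaging rule on a finite set $V$ satisfies*

$$\sum_{\mathbf u\in\{-1,1\}^V}\lambda^{-L(\mathbf u)}\le2+\sqrt2 \tag{6}$$

*with $\lambda=e^{3+2\sqrt2}$. Every deterministic rule satisfies (6) with $\lambda=4+2\sqrt2$.*

*Proof.* Let $|S|\ge2$, choose $c\in S$ to maximize $\Psi_c(f_S)$, and write $W_b=W_b(c,S\setminus c)$. By Lemma 3.2, the monotonicity and concavity of $Z$, and then Lemma 3.1,

$$Z(f_{S\setminus c})\ge\sum_bW_b\,Z(f_S^{c\to b})\ge Z(f_S)+\sum_bW_b\big(\Psi_c(f_S)-\Psi_b(f_S)\big)\ge Z(f_S).$$

Starting from $V$, delete vertices in this way until one remains. For a single vertex, $f_S\equiv1$ and $Z(f_S)=2+z$. Hence $\sum_{\mathbf u}f_V(\mathbf u)\le Z(f_V)\le2+z$. $\square$

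**Corollary 3.1.** *For every averaging rule and every nonempty class $\mathcal U$ of labelings, with $\lambda$ as in Theorem 3.2,*

$$\max_{\mathbf u\in\mathcal U}L(\mathbf u)\ge\log_\lambda|\mathcal U|-1. \tag{7}$$

*Moreover, there is a prior, depending only on the rule, with which halving makes at most $8.41\,L(\mathbf u)+1.78$ mistakes on every labeling $\mathbf u$ in every order. For a deterministic rule, $8.41$ may be replaced by $2.78$.*

*Proof.* For (7), restrict the sum in (6) to $\mathcal U$ and use $2+\sqrt2<\lambda$. For the rest, take $\pi(\mathbf u)$ proportional to $\lambda^{-L(\mathbf u)}$. Then $\log_2(1/\pi(\mathbf u))\le L(\mathbf u)\log_2\lambda+\log_2(2+\sqrt2)$. $\square$

We end the section by showing that both constants in the deterministic case are optimal, even for nearest neighbors on the real line.

Take the points $\sum_{i=1}^ha_i4^{-i}$ with $\mathbf a\in\{0,1\}^h$, viewed as the leaves of a complete binary tree. Points with a deeper common ancestor are closer. Call a node *mixed* if both labels occur below it. When a leaf arrives, its nearest neighbor lies below the lowest ancestor that already has a presented descendant. A node plays this role at most once, since afterwards both of its subtrees contain presented leaves. A mistake requires that node to be mixed. Thus $L(\mathbf u)$ is at most the number $\nu(\mathbf u)$ of mixed nodes.

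For $0<x\le1$, let $t_h$ be the sum of $x^{\nu(\mathbf u)}$ over nonconstant labelings. Then $\sum_{\mathbf u}x^{L(\mathbf u)}\ge2+t_h$. We have $t_0=0$, and splitting at the root gives

$$t_{h+1}=x\big((t_h+2)^2-2\big)=x\Lambda t_h+x(t_h-\sqrt2)^2.$$

If $x>1/\Lambda$, then $t_h\to\infty$, so no smaller base keeps the sum in (6) bounded. If $x=1/\Lambda$, then $t_h$ is nondecreasing and bounded by (6), so it converges to $\sqrt2$.

## 4 Prediction on the graph

For a connected weighted graph $\mathbf G$ and a budget $\phi\ge0$, define

$$\mathcal K_{\mathbf G}^\phi:=\{\mathbf u:\Phi_{\mathbf G}(\mathbf u)\le\phi\},\qquad L^*(\mathbf G,\phi):=\inf\ \max_{\mathbf u\in\mathcal K_{\mathbf G}^\phi}L(\mathbf u).$$

The infimum is over all averaging rules, which may depend on $\mathbf G$ and $\phi$. We show that (7) gives the right order of $L^*$ for every graph. The construction linearizes a spanning tree, as in [5, 6]. The tree is built along a hierarchy of well-connected subgraphs, in the manner of Benczúr and Karger [13]. We begin with a lemma about the line.

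**Lemma 4.1.** *Place the vertices in an interval of length $\rho$. Let $\mathcal J$ be a finite family of nonempty open intervals such that some $J\in\mathcal J$ lies between any two vertices with different labels. In every order, the number of nearest neighbor mistakes after the first trial is at most*

$$\rho+\sum_{J\in\mathcal J:\,|J|<1}\big\lceil\log_2(1/|J|)\big\rceil.$$

*Proof.* Consider the vertices whose nearest predecessor is at distance at least $1$. Together with the first vertex, they are pairwise at least $1$ apart, so there are at most $\rho$ of them.

Charge every other mistake to an interval $J$ between the vertex and its nearest predecessor. Suppose that $J$ has been charged by a pair at positions $x<y$. A later vertex that charges $J$ must lie strictly between $x$ and $y$, since otherwise one of these would be closer than any point across $J$. Its nearest predecessor is therefore within distance $(y-x)/2$. Hence $i$ charges to $J$ imply $|J|<2^{-(i-1)}$. $\square$

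We use two classical results. The first is due to Gomory and Hu [14]. Every connected weighted graph admits a tree on the same vertices such that removing any tree edge $pq$ partitions the vertices into a minimum $p$–$q$ cut of the graph.

The second is that every $2t$-edge-connected multigraph contains $t$ edge-disjoint spanning trees [15]. We need the following consequence:

$(*)$ *If every cut of a weighted multigraph has weight at least $\kappa>0$, then there is a random spanning tree that contains each edge $e$ with probability at most $2A_e/\kappa$.*

To see this, replace $e$ by $\lceil2tA_e/\kappa\rceil$ parallel edges and choose one of the $t$ disjoint trees uniformly. Then let $t\to\infty$ along a subsequence on which the distributions converge.

**Theorem 4.1.** *For every connected weighted graph $\mathbf G$ and every $\phi\ge0$,*

$$\tfrac19\log_2|\mathcal K_{\mathbf G}^\phi|-1\ \le\ L^*(\mathbf G,\phi)\ \le\ 641\log_2|\mathcal K_{\mathbf G}^\phi|.$$

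*The upper bound is achieved, in expectation, by the nearest neighbor rule for a random placement of the vertices on a line.*

*Proof.* The lower bound follows from (7). For the upper bound, write $\mathcal K=\mathcal K_{\mathbf G}^\phi$ and $H=\log_2|\mathcal K|\ge1$.

First identify any two vertices that have equal labels in every member of $\mathcal K$. They will be placed at the same point. The labelings of the quotient graph with cut size at most $\phi$ correspond exactly to $\mathcal K$, so we may work in the quotient. If it has one vertex, there are no mistakes after the first trial. Otherwise $\phi>0$, and any two of its $n$ vertices are separated by a cut of weight at most $\phi$. A Gomory–Hu tree then supplies $n-1$ distinct cuts of weight at most $\phi$. In particular $n\le2^H$.

*Partitions.* Let $\mathcal P_{-1}=\{V\}$ and, for $j\ge0$, let $\kappa_j=2^j\phi/H$. Obtain $\mathcal P_j$ from $\mathcal P_{j-1}$ by repeatedly splitting a part along a cut of its induced subgraph of weight less than $\kappa_j$, until no such cut remains. For large $j$ all parts are singletons. We claim that $n_j:=|\mathcal P_j|$ satisfies

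$$n_j\le H\,2^{2^{j+3}}\qquad(j\ge0). \tag{8}$$

The edges between parts of $\mathcal P_j$ have total weight at most $\kappa_j(n_j-1)$. So at least $n_j/2$ parts have boundary weight at most $4\kappa_j$. Let $t=\lfloor H/2^{j+2}\rfloor$. The union of any $t$ of these parts is the positive set of a labeling in $\mathcal K$.

If $t\ge1$, then either $n_j\le2t$ or $(n_j/2t)^t\le2^H$. In both cases $n_j\le2t\,2^{H/t}$, and (8) follows from $2t\le H$ and $H/t\le2^{j+3}$. If $t=0$, then $H<2^{j+2}$, and (8) follows from $n_j\le2^H$.

*A random tree.* An edge has *level* $j$ if its ends lie in the same part of $\mathcal P_j$ but in different parts of $\mathcal P_{j+1}$. For $j\ge0$ and each part $C\in\mathcal P_j$, contract the parts of $\mathcal P_{j+1}$ in the subgraph induced by $C$. Every cut of the resulting multigraph has weight at least $\kappa_j$, so we may draw a spanning tree of it by $(*)$. At level $-1$, take any spanning tree of the graph with the parts of $\mathcal P_0$ contracted.

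The chosen edges together form a spanning tree $\mathcal T$. It has fewer than $n_{j+1}$ edges of level $j$. A given edge $e$ of level $j\ge0$ belongs to $\mathcal T$ with probability at most $2A_e/\kappa_j$.

*The placement.* Give the edges of $\mathcal T$ length $1$ at level $-1$ and length $2^{-2^{j+5}}$ at level $j\ge0$. Follow a depth-first tour, which traverses each edge twice, and place each vertex at the distance traveled before its first visit. By (8), the tour has length at most

$$2H\Big(2^8+\sum_{j\ge0}2^{-2^{j+4}}\Big)\le513H.$$

Fix $\mathbf u\in\mathcal K$, and let $\mathcal J$ consist of the traversals of edges cut by $\mathbf u$. This family satisfies the hypothesis of Lemma 4.1. A cut edge of $\mathcal T$ contributes nothing to the sum in that lemma if its level is $-1$, and $2\cdot2^{j+5}$ if its level is $j\ge0$. The expected sum is therefore at most

$$\sum_{j\ge0}\ \sum_{\substack{e\text{ cut by }\mathbf u\\ \text{of level }j}}\frac{2A_e}{\kappa_j}\,2^{j+6}\le\frac{128H}{\phi}\,\Phi_{\mathbf G}(\mathbf u)\le128H.$$

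With ties broken by a fixed order, the mixture of these nearest neighbor rules over $\mathcal T$ is an averaging rule. It satisfies $L(\mathbf u)\le641H$ for all $\mathbf u\in\mathcal K$. $\square$

The theorem identifies two quantities that appear separately in [1, section 5]: the best guarantee for nearest neighbors, allowing a random metric, and the counting bound for halving.

For example, an unweighted tree on $n$ vertices has $2\sum_{i\le\phi}\binom{n-1}{i}$ labelings of cut size at most $\phi$. For integers $1\le\phi<n$ we get

$$1+L^*(\mathbf G,\phi)=\Theta\big(\phi\log(en/\phi)\big),$$

whatever the shape of the tree. So the bound of [5] is optimal among averaging rules on every tree. For these rules a star is as hard as a path, although on a star the perceptron bound (3) is $12\phi+3$. On the balanced octopus of [1], with $m$ tentacles of fixed length $p\ge3$ and $\phi=1$, the best averaging rule reduces the $m$ mistakes of geodesic nearest neighbors to $\Theta(\log m)$.

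## 5 Discussion

Theorem 3.2 needs no geometric assumption, but it does need the restrictions in the definition of an averaging rule. Consider the $n$ labelings with one positive vertex. Copying the most recent label, which uses the order, makes at most two mistakes on each after the first trial. So does copying a negative vertex whenever one is available, which uses the labels. So does the majority vote of all past labels, which thresholds the average. Each of these learners violates (6) for large $n$.

Because of the last example, majority-vote $k$-nearest neighbors needs a separate argument, which we give first. We then compare averaging rules with the perceptron.

### 5.1 *K*-nearest neighbors with a majority vote

Suppose that each vertex has a fixed strict ranking of the other vertices. Any metric with fixed tie-breaking gives such rankings. The algorithm predicts the majority label of the $k$ highest-ranked past vertices, or of all past vertices if there are fewer than $k$. Tied votes are resolved arbitrarily.

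For $g\ge2$, let $\mathcal B_g$ be the tree whose root has $g$ children, each with $2g^3$ leaves. A child together with its leaves is a *branch*. The tree has diameter four and $n=2g^4+g+1$ vertices.

**Theorem 5.1.** *Let $1\le\phi\le g$ be an integer. For every choice of rankings on $\mathcal B_g$ and every $k$, there are a labeling of cut size at most $\phi$ and an order on which majority-vote $k$-nearest neighbors makes at least $\frac12\big(\log_\Lambda\binom g\phi-1\big)$ mistakes.*

*Proof.* If $k>2g$, make one branch positive and all other vertices negative. Present $g$ negative leaves and then $g$ positive leaves. All past vertices vote on these trials, so the last $g$ predictions are wrong. This suffices since $\binom g\phi\le2^g$.

Now let $k\le2g$. Choose a leaf $x_i$ from each branch $i$, uniformly and independently. For $i\ne j$, the probability that $x_j$ is among the $k-1$ leaves of branch $j$ ranked highest by $x_i$ is $(k-1)/(2g^3)<g^{-2}$. By a union bound, we can fix $X=\{x_1,\dots,x_g\}$ so that this happens for no pair.

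Consider the labelings that are positive on exactly $\phi$ branches and negative elsewhere. They have cut size $\phi$ and are distinct on $X$. Apply (7) to the $1$-nearest neighbor rule on $X$. We obtain one such labeling and an order of $X$ with at least $\log_\Lambda\binom g\phi-1$ mistakes. At least half of these mistakes occur at vertices with a common label $y$.

Present first all vertices of $\mathcal B_g$ with label $-y$, and then the members of $X$ with label $y$ in the order just found. Let $x_i$ be a vertex with label $y$ on which the rule on $X$ erred by copying $x_j$. In the ranking of $x_i$, the vertex $x_j$ is above every past vertex with label $y$, and at least $k-1$ other leaves of branch $j$ are above $x_j$. Hence all $k$ voters have label $-y$, and the vote at $x_i$ is wrong. $\square$

For $\phi\le\sqrt g$ and large $g$, this is $\Omega(\phi\log n)$ mistakes, while the perceptron bound (3) is $20\phi+5$. The impossibility shown in [1] for two distances therefore holds for every metric with fixed tie-breaking, even when the metric and $k$ are chosen with knowledge of the graph.

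### 5.2 The perceptron

We have seen that no averaging rule matches the perceptron on a star. In the other direction, the Kraft inequality implies that the labelings an averaging rule learns well have small cuts in a single graph of small diameter. The construction is the binary support tree of [5], with (6) used to remove the dependence on $n$.

**Theorem 5.2.** *For every averaging rule on $V$ and every $m\ge1$, there is an unweighted tree of diameter $O(m)$ whose vertex set contains $V$, such that every $\mathbf u$ with $L(\mathbf u)\le m$ extends to a labeling of cut size $O(m^2)$. On this tree, the perceptron makes $O(m^3)$ mistakes on every such $\mathbf u$. All implied constants are absolute.*

*Proof.* Let $\mathcal U=\{\mathbf u:L(\mathbf u)\le m\}$. By (6), $|\mathcal U|\le4e^{6m}$.

Fix an order of $V$, and join each vertex after the first to a predecessor drawn independently from the weights of the rule. This gives a random tree $\mathcal T$. For $\mathbf u\in\mathcal U$, the cut size $\Phi_{\mathcal T}(\mathbf u)$ is a sum of independent indicators with total mean at most $m$, so $\mathbb E\,2^{\Phi_{\mathcal T}(\mathbf u)}\le e^m$. Some outcome therefore satisfies

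$$\sum_{\mathbf u\in\mathcal U}2^{\Phi_{\mathcal T}(\mathbf u)}\le4e^{7m}.$$

In that outcome, every $\mathbf u\in\mathcal U$ has cut size at most $13m$, and hence at most $26m$ sign changes along the depth-first listing of $V$.

Split this list wherever some member of $\mathcal U$ changes sign. There are at most $1+26m|\mathcal U|=2^{O(m)}$ blocks. Build a balanced binary tree of depth $h=O(m)$ with one leaf for each block, in order, and attach the vertices of each block to its leaf. The diameter is at most $2h+2$.

Extend $\mathbf u$ by giving each new node the label of its leftmost block. A cut edge must then join a node to its right child, and there must be a sign change below that node. Each sign change lies below at most $h$ nodes, so the cut size is at most $26mh$. Now apply (3). $\square$

The perceptron on this tree also inherits the tolerance to label noise and concept noise given by [1, Theorem 4.2]. Theorem 5.2 and the prior in Corollary 3.1 are existence results, and we make no claim that they can be computed efficiently. We leave open the optimal base in (6) for randomized rules, and whether a similar inequality holds for the absolute loss of linear predictors with signed weights, such as kernel ridge regression.
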